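# The Price of a Pre-specified Imbalance Measure in Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most synthetic control estimators trade a convex measure of pre-treatment imbalance against a symmetric measure of weight dispersion. We show that no advance choice of the imbalance measure, combined with any dispersion measure, improves on the worst-case rate of the original method by more than a logarithm. With $T$ pre-treatment periods, $J\ge T$ donors and one weak factor, all such simplex weights have excess prediction risk at least of order $(T\log J)^{-1/2}$, even if the dispersion and the tuning parameters are chosen in hindsight. The minimax rate is $1/T$. If the imbalance measure may be selected from $e^H$ candidates after the data are seen, the best rate is $1/(\sqrt T+H\wedge T)$ up to logarithms. Negative weights do not close the gap when $J\asymp T$. Neither does SCM-relaxation, for any divergence or tuning parameter. For the average treatment effect, the gap can separate consistency from inconsistency.

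## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie, Diamond, and Hainmueller (2010) predicts the untreated outcome of one unit by a weighted average of donors. When donors are numerous, its weights fit noise. The usual remedy is to solve

$$\min_w\ \text{Dispersion}(w)\quad\text{s.t.}\quad \text{Imbalance}(w)\le\eta,$$

or a penalized version of this program. Ridge, Lasso, entropy and stable balancing weights all have this form. They differ in how the two ingredients are measured.

Liao, Shi, and Zheng (2025, LSZ henceforth) bring this framework to panels with latent groups and study a large family of dispersion measures. Their estimator, SCM-relaxation, has an unusual feature, noted in their Remark 1: it balances linear functions that are generated by the donors' own outcomes. Conventional estimators fix these functions beforehand. This raises the question we study. Is it necessary to learn the imbalance measure from the donors, or would a well-designed fixed measure do as well?

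It is necessary, and we determine how much must be learned. Suppose half of the donors load on a weak factor as the treated unit does, and the other half load with the opposite sign. Theorem 1 shows that, below a threshold of factor strength, every diversified solution splits its weight almost evenly between the two halves. This holds for an arbitrary convex imbalance measure, and simultaneously for all symmetric convex dispersion measures and all tuning parameters. It holds in a range where principal components place almost all the weight on the correct half.

We draw two main consequences. First, Theorem 2 gives the optimal rate, up to logarithms, when the imbalance measure is selected from $e^H$ candidates. Selection does not help until $H$ is about $\sqrt T$, and the minimax rate requires $H$ to be about $T$. In effect, the measure has to encode the time path of the factor. Second, dependence on the donors is not sufficient. Theorem 3 shows that SCM-relaxation faces the same barrier for every value of its tuning parameter.

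This paper connects several lines of work. Ferman (2021) proves that SCM recovers the treated loading when diluted balancing weights exist. LSZ prove convergence to oracle weights under strong factors. Hirshberg (2021) allows weak factors and obtains a fourth-root upper bound on the error of constrained and ridge-penalized least squares. Our results show that this exponent cannot be improved by changing the loss or the penalty. The same exponent is minimax for convex aggregation of arbitrary predictors (Tsybakov, 2003). In our one-factor model a faster rate is available, so the obstacle lies in the method.

The closest lower bounds concern penalized least squares. Zhang, Wainwright, and Jordan (2017) obtain a slow rate for coordinate-separable penalties on a specially constructed design. Celentano and Montanari (2022) treat symmetric convex penalties under isotropic Gaussian designs and proportional asymptotics, and Tan, Yang, and Rush (2026) study convex penalties under rotationally invariant designs. Here the loss is also arbitrary, the penalty may be chosen in hindsight, and the gap is polynomial. Our proof applies Gordon's (1988) inequality to compare two sets of weights, without characterizing any solution.

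The estimator that attains the fast rate is not new. It matches on estimated principal components, as in Amjad, Shah, and Shen (2018) and Eslami (2026). For the advantages of spectral methods in regression, see Dhillon et al. (2013), Bing et al. (2021), and Dang, Patil, and Rinaldo (2026). We use it to show that the lower bound is sharp.

**Organization.** Section 2 defines the model and the estimators. Section 3 states the main results, and Section 4 applies them to the average treatment effect on the treated (ATT). All proofs are in the Appendix.

## 2 Setup

We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$, and $\Delta_J$ for the simplex in $\mathbb R^J$. The Euclidean and spectral norms are both $\|\cdot\|$. The entries of $x$ in decreasing order are $x_{(1)}\ge x_{(2)}\ge\cdots$. Positive constants $c,C$ may change between occurrences, and "w.p.a.1" means with probability approaching one as $T\to\infty$. Throughout, $J,T\ge2$ and

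$$L:=\log(JT).$$

We write $x\prec y$ if $x$ is a convex combination of coordinate permutations of $y$. Equivalently, the two vectors have the same sum and $\sum_{l\le i}x_{(l)}\le\sum_{l\le i}y_{(l)}$ for all $i$ (Marshall, Olkin, and Arnold, 2011).

### 2.1 Model

Unit $0$ is treated after period $T$, and units $j\in[J]$ are donors. Let $y_j\in\mathbb R^T$ be the pre-treatment path of unit $j$, and $Y=(y_1,\dots,y_J)$. Untreated outcomes follow

$$y_{jt}=\lambda_j'f_t+u_{jt}.$$

Write $\Lambda=(\lambda_1,\dots,\lambda_J)'$ and $Y=F\Lambda'+U$. Let $\mathcal P_r$ be the class of models in which:

- $f_t\sim N(0,I_r)$ and $u_{jt}\sim N(0,1)$ are all independent;
- $\|\lambda_j\|\le1$ for all $j$;
- $\lambda_0=\Lambda'w^o$ for some $w^o\in\Delta_J$ with $\|w^o\|^2\le2/J$.

Thus the convex hull condition holds with well-spread weights, but factor strength is unrestricted. The excess risk of $w$ in a new period is

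$$R(w):=\mathbb E\Big(y_{0t}-\sum_jw_jy_{jt}\Big)^2-1=\|\lambda_0-\Lambda'w\|^2+\|w\|^2 .$$

### 2.2 Balancing Estimators

An *imbalance measure* is a lower semicontinuous function $\ell:\mathbb R^T\to(-\infty,\infty]$ with convex sublevel sets. It is evaluated at the synthetic path $Yw$. A *dispersion measure* is a permutation-invariant convex function $D:\mathbb R^J\to(-\infty,\infty]$. The simplex constraint can be absorbed into $D$. Consider the programs

$$\min_w\{D(w):\ell(Yw)\le\eta\},\qquad \min_w\{\ell(Yw)+D(w)\},\tag{1}$$

with finite optimal value and with ties broken by the smallest $\|w\|$.

**Definition 1.** A vector $w$ with $\ell(Yw)<\infty$ is *undominated* for $\ell$ if there is no $\tilde w\prec w$ with $\|\tilde w\|<\|w\|$ and $\ell(Y\tilde w)\le\ell(Yw)$.

Since $\tilde w\prec w$ implies $D(\tilde w)\le D(w)$, every solution of (1) is undominated. This is true however $D$ and $\eta$ were selected.

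**Definition 2.** A *menu* $\mathcal L$ is a set of at most $e^H$ imbalance measures, which may depend on $y_0$ but not on $Y$. Let $\mathcal W(\mathcal L)$ be the set of vectors undominated for some $\ell\in\mathcal L$. An *$H$-balancing estimator* is any function of $(y_0,Y)$ with values in $\mathcal W(\mathcal L)$.

**Remark 1.** The case $H=0$ includes every imbalance $\sup_{\beta\in\mathcal F}|\beta'(y_0-Yw)|$ with a pre-specified set $\mathcal F$, as well as Huber and quantile losses, with or without an intercept. When pre-treatment outcomes are the covariates, it covers:

- SCM and its ridge, Lasso and elastic net versions (Doudchenko and Imbens, 2016);
- the unit weights of Arkhangelsky et al. (2021);
- entropy and stable balancing (Hainmueller, 2012; Zubizarreta, 2015; Ben-Michael et al., 2021).

It does not cover the donor-specific penalty of Abadie and L'Hour (2021), time weights, or outcome-model augmentation. SCM-relaxation is treated in Section 3.4.

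## 3 Asymptotic Theory

### 3.1 Conditions

The lower bounds use a grouped panel with one additional weak factor.

**Assumption 1.** The donors form $K$ groups $\mathcal G_1,\dots,\mathcal G_K$ of size $2n$. In each group, $n$ donors have $z_j=1$ and $n$ have $z_j=-1$. For some $s\in(0,1]$,

$$y_0=\mu_0+sf+u_0,\qquad y_j=\mu_k+sz_jf+u_j\quad(j\in\mathcal G_k),$$

where $f,u_0,\dots,u_J$ are independent $N(0,I_T)$. The paths $\mu_k$ are deterministic, with $\|\mu_k\|\le(JT)^3$.

The paths $\mu_k$ may contain trends and strong factors. We call $z'w$ the *tilt* of $w$. Matching the treated loading requires tilt one, whereas equal weights have tilt zero. The weak factor and the donors' errors contribute

$$R_s(w):=s^2(1-z'w)^2+\|w\|^2$$

to the excess risk, and any mismatch of the paths $\mu_k$ adds to it.

The *basic design* has $K=1$ and $\mu_0=\mu_1=0$. It belongs to $\mathcal P_r$ for every $r\ge1$, with $w^o$ uniform on $\{j:z_j=1\}$, and it has $R=R_s$.

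### 3.2 Pre-specified Imbalance Measures

The main result holds in finite samples.

**Theorem 1 (No diversified solution is tilted).** There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 holds, and let $\delta\in(0,1]$, $M\ge1$ and $\rho\ge s$ satisfy

$$s^2\le\frac{c\,\delta^2}{M\sqrt{TL}},\qquad \rho^2\le\frac{c\,\delta^4}{M^2L\,(H+KM^2L^3/\delta^2)}.\tag{2}$$

Then for any menu $\mathcal L$ of size at most $e^H$, with probability at least $1-10/T$, no $w\in\mathcal W(\mathcal L)$ satisfies

$$\|w\|_1\le M,\qquad\|w\|\le\rho,\qquad\delta\le|z'w|\le2.\tag{3}$$

On the simplex we take $M=1$, and $|z'w|\le2$ is automatic. A solution must then either have a large norm or miss the weak factor.

**Remark 2.** The following heuristic explains the threshold. Without consulting the donors, the only available direction correlated with $f$ is $y_0-\mu_0$. Along it, the two halves differ by about $s^2\sqrt T$ standard deviations. Selecting extreme donors amplifies this difference by at most $\sqrt L$.

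**Remark 3.** The proof compares tilted weights with untilted weights that are less dispersed. The latter draw on the noise of both halves, and so form a set of larger Gaussian width (Lemma A.3). A convex set with larger width and smaller norms achieves no larger imbalance, whatever convex measure is used (Lemma A.1). A multiplicative approximation of Lorenz curves makes the comparison uniform over dispersion measures.

The theorem also applies when the weights have unrestricted signs and sum.

**Corollary 1 (Unrestricted weights).** Suppose Assumption 1 holds with $K$ fixed, $J\ge T$, and $s^2=c_K(JL^2)^{-2/3}$ for a small constant $c_K$. If $H\le J^{1/3}$, then w.p.a.1 every $w\in\mathcal W(\mathcal L)$ has $R_s(w)\ge s^2/4$.

When $J\asymp T$, every convex M-estimator with a pre-specified loss and a symmetric convex penalty therefore has worst-case excess risk at least $T^{-2/3}$ up to logarithms.

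### 3.3 Learned Imbalance Measures

Let $\mathcal R(H)$ be the infimum of all $x$ such that some simplex-valued $H$-balancing estimator satisfies $\mathbb P\{R(\hat w)>x\}\le1/4$ throughout $\mathcal P_r$.

**Theorem 2 (Optimal rate for each menu size).** Fix $r\ge1$. Let $T$ be sufficiently large, let $J\ge T$ be even, and suppose $L\le T^{1/7}$. For every $H\ge0$,

$$c\left(\frac1{\sqrt{TL}}\wedge\frac1{HL}+\frac1T\right)\le\mathcal R(H)\le C\left(\sqrt{\frac LT}\wedge\frac LH+\frac1T\right),$$

where $c$ and $C$ depend only on $r$. The lower bound $c/T$ holds for all weight estimators.

Up to logarithms, there are three regimes.

| Log size of the menu | Optimal rate | Attained by |
|---|---|---|
| $H\le\sqrt T$ | $T^{-1/2}$ | the original SCM |
| $\sqrt T\le H\le T$ | $1/H$ | principal components from about $H$ periods |
| $H\ge T$ | $1/T$ | principal components from all periods |

In particular, cross-validation over a polynomial grid of imbalance measures cannot improve the exponent of SCM. The same is true of a grid search over as many as $\sqrt T/L^{3/2}$ parameters, each taking $JT$ values.

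### 3.4 SCM-relaxation

LSZ minimize a divergence $\sum_jg(w_j)$ over $\Delta_J$ subject to $\ell_Y(Yw)\le\eta$, where

$$\ell_Y(x):=T^{-1}\|Y'(y_0-x)\|_\infty .$$

This measure depends on $Y$, so Theorem 1 does not apply. However, only a few of its $J$ constraints effectively determine the solution, and a few donors reveal little about a weak factor.

**Theorem 3 (SCM-relaxation).** Fix $\kappa\ge1$ and $\epsilon\in(0,1/2)$. In the basic design, let $T\le J\le T^\kappa$ and $s^2=T^{-1/2-\epsilon}$. Then w.p.a.1 every $w\in\Delta_J$ that is undominated for $\ell_Y$ satisfies

$$R(w)\ge\tfrac14\,T^{-1/2-\epsilon}.$$

The bound holds simultaneously for the $L_2$, entropy and empirical likelihood objectives and for every feasible $\eta$, including a cross-validated one.

**Remark 4.** LSZ's conclusion $\|\hat w-w^o\|=o_p(J^{-1/2})$ would imply $R(\hat w)=o_p(s^2)$ here, so it fails for every tuning rule. Their theorem assumes strong factors and is not contradicted. Theorem 3 shows that a restriction on factor strength is needed even in a range where principal components find the correct half of the donors.

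## 4 Inference on ATT

Extend the basic design by $T_1\ge T$ independent post-treatment periods, in which the factor is distributed as $N(\nu,1)$. Let $\tau_0$ be the ATT. Let $\hat\tau$ be the average post-treatment gap between the treated unit and its synthetic control.

**Corollary 2 (Bias of the ATT).** Let $T\le J\le T^\kappa$ and $s^2\asymp T^{-a}$ with $1/2<a<1$.

(i) Every simplex-valued $H$-balancing estimator with $H=O(L^3)$ and $\|\hat w\|=o_p(L^{-2})$ satisfies

$$\hat\tau-\tau_0=s\nu\{1+o_p(1)\}+O_p(T^{-1/2}).$$

The norm condition holds automatically for the least squares imbalance, with or without an intercept, under every dispersion measure.

(ii) The principal components estimator of Theorem 2 that uses all periods satisfies $\hat\tau-\tau_0=O_p\{(1+|\nu|)T^{-1/2}\}$.

The term $s\nu$ is the bias of equal weights, so SCM and its penalized versions remove a vanishing fraction of it. If $\nu=1/s$, the factor becomes as large as the noise after treatment. They are then inconsistent, while the estimator in (ii) is consistent.

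A shift of one standard deviation already matters for testing. Consider the cross-fitted $t$-test of Chernozhukov, Wüthrich, and Zhu (2018), with least squares imbalance, a fixed number of folds, and $\nu=1$. Each held-out bias correction is $O_p(T^{-1/2})$, so each fold estimate is $\tau_0+s\{1+o_p(1)\}$. Their spread is $o_p(s)$, and the statistic diverges under the null. The stationarity condition used for this test thus cannot be replaced by a choice of symmetric convex penalty.

## 5 Conclusion

Within the balancing framework, the worst-case exponent is governed by how much the imbalance measure learns from the donors. No dispersion measure substitutes for that information. This is compatible with gains from regularization under strong factors, such as those LSZ report. Our upper bounds are proved for Gaussian panels, and the exact logarithmic factors in Theorem 2 remain open.

## References

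Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Abadie, A. and J. Gardeazabal (2003). The economic costs of conflict. *American Economic Review* 93.

Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. *JASA* 116.

Amjad, M., D. Shah, and D. Shen (2018). Robust synthetic control. *JMLR* 19.

Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021). Synthetic difference-in-differences. *American Economic Review* 111.

Ben-Michael, E., A. Feller, D. Hirshberg, and J. Zubizarreta (2021). The balancing act in causal inference. arXiv:2110.14831.

Bing, X., F. Bunea, S. Strimas-Mackey, and M. Wegkamp (2021). Prediction in latent factor regression: Adaptive PCR and beyond. arXiv:2007.10050.

Candès, E., J. Romberg, and T. Tao (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* 59.

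Celentano, M. and A. Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics* 50.

Chernozhukov, V., K. Wüthrich, and Y. Zhu (2018). A $t$-test for synthetic controls. arXiv:1812.10820.

Dang, H., P. Patil, and A. Rinaldo (2026). High-dimensional prediction with covariate measurement error. arXiv:2612.42617.

Dhillon, P., D. Foster, S. Kakade, and L. Ungar (2013). A risk comparison of ordinary least squares vs ridge regression. *JMLR* 14.

Doudchenko, N. and G. Imbens (2016). Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. NBER Working Paper 22791.

Eslami, M. (2026). Spectral truncation in synthetic control. arXiv:2607.25074.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *JASA* 116.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics* 1317.

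Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.

Liao, C., Z. Shi, and Y. Zheng (2025). A relaxation approach to synthetic control. arXiv:2508.01793.

Marshall, A., I. Olkin, and B. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Tan, B., A. Yang, and C. Rush (2026). Spectral dependence of convex regularization. arXiv:2608.07432.

Thrampoulidis, C., S. Oymak, and B. Hassibi (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Zhang, Y., M. Wainwright, and M. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* 11.

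Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## Appendix: Proof of Main Results

**Additional notation.** The Gaussian width of a bounded set is $\omega(\mathcal A)=\mathbb E\sup_{x\in\mathcal A}h'x$, with $h$ standard normal.

We use Gaussian concentration: an $a$-Lipschitz function of a standard normal vector exceeds its mean by more than $at$ with probability at most $e^{-t^2/2}$. We also use Bernstein's inequality, the volume bound for nets, and the standard bounds on singular values of Gaussian matrices (Wainwright, 2019, Chapters 2, 5 and 6).

Gordon's inequality is used in the following form (Thrampoulidis, Oymak, and Hassibi, 2015, Theorem 3). Let $G,g,h$ have independent $N(0,1)$ entries, let $x$ and $v$ range over compact sets, and let $\psi$ be continuous. Put

$$P(x,v)=v'Gx+\psi(x,v),\qquad P^*(x,v)=\|x\|g'v+\|v\|h'x+\psi(x,v).$$

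Then, for every real $a$,

$$\begin{aligned}\mathbb P(\min_x\max_vP<a)&\le2\,\mathbb P(\min_x\max_vP^*\le a),\\ \mathbb P(\max_v\min_xP>a)&\le2\,\mathbb P(\max_v\min_xP^*\ge a).\end{aligned}\tag{A.1}$$

The second line is the first applied to $-P$, with the roles of $x$ and $v$ exchanged. Neither requires convexity.

### A.1 Technical Lemmas

**Lemma A.1 (Comparison of two sets).** Let $\mathcal A,\mathcal B\subset\mathbb R^d$ be nonempty and compact, with $\mathcal B$ convex and

$$\max_{\mathcal B}\|x\|\le\min_{\mathcal A}\|x\|,\qquad\max_{\mathcal A}\|x\|\le\varrho.$$

Let $X(x)=m(x)+Gx$, where $G$ is a $T\times d$ standard Gaussian matrix and $m$ is affine with $\|m(x)-m_0\|\le b$ on $\mathcal A\cup\mathcal B$. Suppose that, for some $t>0$,

$$\omega(\mathcal B)-\omega(\mathcal A)>3b+6\varrho t .$$

Then for any fixed imbalance measure $\ell$, with probability at least $1-16e^{-t^2/2}$,

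$$\sup_{\|e\|\le b}\ \min_{x\in\mathcal B}\ell(X(x)+e)\le\min_{x\in\mathcal A}\ell(X(x)).\tag{A.2}$$

*Proof.* Put $p=8e^{-t^2/2}$. For a closed convex set $\mathcal C$, let $\mathrm{Hit}(\mathcal C)$ be the event that $X(\mathcal A)$ meets $\mathcal C$. Let $\mathrm{Miss}(\mathcal C)$ be the event that $X(\mathcal B)+e$ misses $\mathcal C$ for some $\|e\|\le b$. We first show that

$$\mathbb P(\mathrm{Hit}(\mathcal C))>p\quad\Longrightarrow\quad\mathbb P(\mathrm{Miss}(\mathcal C))\le p.\tag{A.3}$$

Intersecting $\mathcal C$ with a sufficiently large ball preserves the premise and enlarges the event Miss. We may therefore assume that $\mathcal C$ is compact and nonempty.

Let $\sigma$ be its support function, and put $\phi(y)=\max_{\|v\|=1}\{v'y-\sigma(v)\}$. This function is convex, 1-Lipschitz, and nonpositive on $\mathcal C$. Let $v_0$ attain the maximum at $y=m_0$. The convex function $a\mapsto\phi(m_0+ag)-a\,v_0'g$ is minimized at zero, so it is nondecreasing for $a\ge0$. With $\varrho_0=\max_{\mathcal B}\|x\|$, it follows that

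$$\begin{aligned}\phi(m(x)+\|x\|g)&\ge\phi(m_0+\varrho_0g)-b-\varrho|v_0'g|&&(x\in\mathcal A),\\ \phi(m(x)+\|x\|g)&\le\phi(m_0+\varrho_0g)+b+\varrho|v_0'g|&&(x\in\mathcal B).\end{aligned}$$

Take $\psi(x,v)=v'm(x)-\sigma(v)$, with $v$ on the unit sphere. Then $\max_vP^*=\phi(m(x)+\|x\|g)+h'x$. Let $\bar\phi=\mathbb E\phi(m_0+\varrho_0g)$. Apply Gaussian concentration to $\phi(m_0+\varrho_0g)$, to $\pm v_0'g$, and to $\min_xh'x$. Each of the following then holds with probability at least $1-p/2$:

$$\begin{aligned}\min_{\mathcal A}\max_vP^*&\ge\theta_{\mathcal A}:=\bar\phi-\omega(\mathcal A)-b-3\varrho t,\\ \max_v\min_{\mathcal B}P^*\le\min_{\mathcal B}\max_vP^*&\le\theta_{\mathcal B}:=\bar\phi-\omega(\mathcal B)+b+3\varrho t.\end{aligned}$$

On Hit we have $\min_{\mathcal A}\max_vP\le0$. If $\theta_{\mathcal A}>0$, then (A.1) with $a=\theta_{\mathcal A}/2$ gives $\mathbb P(\mathrm{Hit})\le p$.

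Otherwise, the width condition gives $\theta_{\mathcal B}<-b$. On Miss, strict separation of the compact convex sets $X(\mathcal B)+e$ and $\mathcal C$ gives $\max_v\min_{\mathcal B}P>-b$. Hence $\mathbb P(\mathrm{Miss})\le p$ by (A.1). This proves (A.3).

Now let $V_{\mathcal B}$ and $V_{\mathcal A}$ be the left and right sides of (A.2), and put

$$\eta^*=\inf\{\eta\in\mathbb R:\mathbb P(V_{\mathcal A}\le\eta)>p\},$$

with $\inf\emptyset=\infty$. Then $\mathbb P(V_{\mathcal A}<\eta^*)\le p$. For real $\eta>\eta^*$, (A.3) applied to $\{\ell\le\eta\}$ gives $\mathbb P(V_{\mathcal B}>\eta)\le p$. Thus $\mathbb P(V_{\mathcal B}>\eta^*)\le p$, and $\mathbb P(V_{\mathcal B}>V_{\mathcal A})\le2p$. ∎

For $n\le J/2$ and $h\sim N(0,I_n)$, let $q_i=\mathbb Eh_{(i)}$ and $Q(i)=\sum_{l\le i}q_l$. By symmetry, $Q(i)=Q(n-i)$ and $Q(0)=Q(n)=0$. Also $q_1\le\mathbb E\|h\|_\infty\le\sqrt{2L}$. Define

$$\langle x\rangle=\sum_{i=1}^nx_{(i)}q_i,\qquad Z(h)=\max_{i\in[n],\,\pm}\ i^{-1/2}\Big|\sum_{l\le i}(\pm h)_{(l)}-Q(i)\Big|.$$

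By the rearrangement inequality, $\langle x\rangle$ is the width of $\{\tilde x:\tilde x\prec x\}$. The sum of the $i$ largest entries of a vector is $\sqrt i$-Lipschitz. Therefore $Z$ is 1-Lipschitz, and

$$\mathbb P(Z(h)>t)\le4ne^{-t^2/2}.\tag{A.4}$$

**Lemma A.2 (Order statistics).**

(i) For $1\le i<n$, we have $q_i-q_{i+1}\ge1/(10\,i\sqrt L)$.

(ii) For all $x,h\in\mathbb R^n$, we have $\big|\sum_ix_{(i)}h_{(i)}-\langle x\rangle\big|\le2\sqrt L\,Z(h)\|x\|$.

*Proof.* (i) Given $h_{(i+1)}=y$, the $i$ larger observations are distributed as independent normals conditioned to exceed $y$. The normal hazard rate at any point $y$ is at most $1+|y|$. Hence the spacing exceeds $1/\{i(2+|y|)\}$ with conditional probability at least $e^{-1}$. Jensen's inequality gives

$$q_i-q_{i+1}\ge\frac1{e\,i\,(2+\sqrt{2L})}\ge\frac1{10\,i\sqrt L}.$$

(ii) Suppose first that $x\ge0$, and set $x_{(n+1)}=0$. Summation by parts bounds the difference by

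$$Z(h)\sum_i(x_{(i)}-x_{(i+1)})\sqrt i=Z(h)\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\le Z(h)\|x\|\sqrt{1+\log n}.$$

Here $1+\log n\le L$. For general $x$, apply this bound to its positive part with $h$ and to its negative part with $-h$. ∎

For $x\in\mathbb R^{2n}$, define the centered Lorenz curve and a linear functional of it:

$$\Phi_x(i)=\sum_{l\le i}x_{(l)}-\frac i{2n}\sum_lx_l,\qquad\Psi(\Phi)=\sum_{i=1}^{n-1}\Phi(2i)(q_i-q_{i+1}).$$

The curve $\Phi_x$ is concave, vanishes at $0$ and $2n$, and lies in $[0,\|x\|_1]$. Summation by parts gives

$$\Psi(\Phi_x)=\sum_{i=1}^n(x_{(2i-1)}+x_{(2i)})q_i.\tag{A.5}$$

**Lemma A.3 (Tilting reduces width).** Let $x=(x^1,x^2)\ne0$ with $x^1,x^2\in\mathbb R^n$, and put $d=\sum_i(x^1_i-x^2_i)$. Then

$$\Psi(\Phi_x)-\langle x^1\rangle-\langle x^2\rangle\ge\frac1{40\sqrt L}\left(\frac{d^2}{\|x\|_1}-2\|x\|_\infty\right).$$

*Proof.* Let $m_1(\theta)$ and $m_2(\theta)$ count the entries of $x^1$ and $x^2$ above $\theta$, and put $m=m_1+m_2$. Summation by parts gives $\langle x^1\rangle=\int_{\mathbb R}Q(m_1)\,d\theta$. Apply the same identity to $x^2$ and to the odd and even subsequences in (A.5). The left side of the claim becomes

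$$\int_{\mathbb R}\big\{Q(\lceil m/2\rceil)+Q(\lfloor m/2\rfloor)-Q(m_1)-Q(m_2)\big\}\,d\theta .$$

If $m\ge1$, Lemma A.2(i) shows that $Q(i)+i^2/(20m\sqrt L)$ is concave on the integers from $0$ to $m\wedge n$. The integrand is therefore at least

$$\frac{m_1^2+m_2^2-\lceil m/2\rceil^2-\lfloor m/2\rfloor^2}{20m\sqrt L}\ge\frac{(m_1-m_2)^2-1}{40m\sqrt L}.$$

Since $Q(i)=Q(n-i)$, the last bound also holds with $2n-m$ in place of $m$ in the denominator, provided $m<2n$.

Put $\bar m=m$ for $\theta>0$ and $\bar m=2n-m$ for $\theta<0$. Where $\bar m=0$, the integrand vanishes and $m_1=m_2$. The set $\{\bar m\ge1\}$ has length at most $2\|x\|_\infty$. Finally, $\int\bar m=\|x\|_1$ and $\int(m_1-m_2)=d$, so Cauchy–Schwarz gives

$$\int_{\bar m\ge1}\frac{(m_1-m_2)^2}{\bar m}\,d\theta\ge\frac{d^2}{\|x\|_1}.$$

Combining these facts proves the claim. ∎

### A.2 Proof of Theorem 1

Put

$$\gamma=\frac{\delta^2}{M\sqrt L},\quad N=\frac{KM^2L^3}{\delta^2},\quad c_1=\frac1{2000},\quad\varepsilon=\frac{c_1\delta^2}{M^2L},\quad\beta=\frac{c_1}{(JT)^6}.$$

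Condition (2) says that

$$s^2\sqrt T\le c\gamma,\qquad\rho\sqrt{H+N}\le\sqrt c\,\gamma.\tag{A.6}$$

Let $\mathcal E$ be the set defined by (3). We may assume that it is nonempty and that $c\le1$. Then $\delta\le\sqrt J\rho\le\sqrt J\delta^3/M^2$, so $M^2/\delta^2\le\sqrt J$. Consequently $\log(1/\varepsilon)\le CL$, $\gamma\ge1/(JT)$, and

$$K\beta(JT)^4\le c_1\gamma.\tag{A.7}$$

**Step 1: Partition $\mathcal E$ into types.** For $w\in\mathcal E$, let $\pi_k$ and $\Phi_k$ be the sum and the centered Lorenz curve of its restriction to $\mathcal G_k$. Let $\bar\pi_k$ be $\pi_k$ rounded toward zero to a multiple of $\beta$.

Let $I$ consist of the integers $\lceil(1+\varepsilon)^l\rceil\le n$, $l\ge0$, and their reflections under $i\mapsto2n-i$. Then $|I|\le CL/\varepsilon$. Every $i\in[n]$ has a point $i'\in I$ with $i'\le i\le(1+\varepsilon)i'$. By concavity, $\Phi_k(i)/i$ is nonincreasing and $\Phi_k(i)/(2n-i)$ is nondecreasing. Hence $\Phi_k(i)$ and $\Phi_k(i')$ agree within a factor $1+\varepsilon$. The case $n<i<2n$ is symmetric.

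Label group $k$ *flat* if $\Phi_k(n)\le\varepsilon/J$. Concavity then gives $\Phi_k\le2\varepsilon/J$ everywhere. Otherwise, label it by the integers $\lfloor\log_{1+\varepsilon}\Phi_k(i)\rfloor$, $i\in I$. In this case $\varepsilon/J^2\le\Phi_k(i)\le M$ on $I$, so each integer has at most $CL/\varepsilon$ possible values.

The *type* of $w$ is the list of these labels and of the numbers $\bar\pi_k$. The logarithm of the number of types is at most $CKL^2/\varepsilon\le CN$.

Fix a type, and let $\mathcal E'$ be the set of its members. For a flat group put $\bar\Phi_k=0$. For any other group put $\bar\Phi_k=(1+\varepsilon)^{-4}\Phi_k^0$, where $\Phi^0_k$ is the curve of one fixed member. Two non-flat curves with the same label agree within a factor $(1+\varepsilon)^3$. Thus every $w\in\mathcal E'$ satisfies

$$(1-7\varepsilon)\Phi_k-2\varepsilon/J\le\bar\Phi_k\le\Phi_k/(1+\varepsilon).\tag{A.8}$$

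**Step 2: Construct less dispersed competitors.** Define the nonincreasing vector $p^k\in\mathbb R^n$ by

$$p^k_i=\frac{\bar\pi_k}{2n}+\frac{\bar\Phi_k(2i)-\bar\Phi_k(2i-2)}2.$$

Let $\mathcal B$ be the set of $x\in\mathbb R^J$ whose restriction to each half of each $\mathcal G_k$ is $\prec p^k$. This set is compact and convex. Its members have group sums $\bar\pi_k$ and tilt zero.

The centered Lorenz curve of $(p^k,p^k)$ interpolates $\bar\Phi_k$ linearly between even integers, so it lies below $\bar\Phi_k$. For $w\in\mathcal E'$ and $x\in\mathcal B$, put

$$\tilde w=x+\sum_k\frac{\pi_k-\bar\pi_k}{2n}\mathbf 1_{\mathcal G_k}.$$

The vectors $\tilde w$ and $w$ have the same group sums. By (A.8), the demeaned restriction of $\tilde w$ to each group is majorized by that of $w$ divided by $1+\varepsilon$. Since $z'w\neq0$, the vector $w$ is nonconstant on some group. Using also $|\bar\pi_k|\le|\pi_k|$, we obtain

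$$\tilde w\prec w,\qquad\|x\|\le\|\tilde w\|<\|w\|.\tag{A.9}$$

**Step 3: Compare widths.** We have $\omega(\mathcal B)=\sum_k2\langle p^k\rangle=\sum_k\Psi(\bar\Phi_k)$. The coefficients of $\Psi$ are nonnegative and sum to $2q_1$. Hence (A.8) gives, for every $w\in\mathcal E'$,

$$\sum_k\Psi(\Phi_k)\le\omega(\mathcal B)+2q_1(7\varepsilon M+\varepsilon)\le\omega(\mathcal B)+23c_1\gamma.$$

Let $w^{k,1},w^{k,2}$ be the halves of $w$ in group $k$. Sum Lemma A.3 over the groups on which $w\ne0$. Cauchy–Schwarz and (3) yield

$$\sum_k\big(\langle w^{k,1}\rangle+\langle w^{k,2}\rangle\big)\le\sum_k\Psi(\Phi_k)-\frac\gamma{40}+\sqrt K\rho.$$

For $h\sim N(0,I_J)$, let $Z^*$ be the largest value of $Z$ over the $2K$ halves of $h$. By rearrangement and Lemma A.2(ii), $h'w$ exceeds the left side of the last display by at most $2\sqrt{2KL}\,\rho Z^*$. By (A.4), $\mathbb EZ^*\le C\sqrt L$. Therefore

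$$\omega(\mathcal B)-\omega(\mathcal E')\ge\gamma/40-23c_1\gamma-C\rho L\sqrt K.\tag{A.10}$$

**Step 4: Condition on the treated unit.** Given $y_0$, the menu is fixed and

$$f=\frac{s(y_0-\mu_0)}{1+s^2}+\frac g{\sqrt{1+s^2}},$$

where $g\sim N(0,I_T)$ is independent of $(y_0,U)$. Thus $Yw=m(w)+(U,g)\,\iota(w)$, where

$$\iota(w)=\begin{pmatrix}w\\ s\,z'w/\sqrt{1+s^2}\end{pmatrix},\qquad m(w)=\sum_k\pi_k(w)\mu_k+\frac{s^2z'w}{1+s^2}(y_0-\mu_0).$$

With probability at least $1-1/T$, we have $\|y_0-\mu_0\|^2\le4(1+s^2)T$. Fix such a $y_0$. By (A.7), on $\mathcal E'\cup\mathcal B$ the map $m$ is within

$$b:=4s^2\sqrt T+c_1\gamma$$

of $m_0=\sum_k\bar\pi_k\mu_k$.

Apply Lemma A.1 to the closure of $\iota(\mathcal E')$ and to $\iota(\mathcal B)=\mathcal B\times\{0\}$, with $\varrho=3\rho$. The norm conditions follow from (A.9) and $s\le\rho$. Choose

$$t^2=2\{H+\log(\text{number of types})+L\}\le C(H+N).$$

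The extra coordinate increases the width of $\mathcal E'$ by at most $2s$. By (A.6) and (A.10), the width condition holds if

$$1/40-26c_1>C\sqrt c+12c.$$

This is true for a small absolute constant $c$. A union bound now gives (A.2) for all types and all $\ell\in\mathcal L$, except with conditional probability at most $16e^{-L}\le8/T$.

**Step 5: Conclude.** By Markov's inequality, $\max_j\|y_j\|\le(JT)^4$ except with probability $1/T$. On this event, (A.7) shows that

$$e=\sum_k\frac{\pi_k-\bar\pi_k}{2n}Y\mathbf 1_{\mathcal G_k}$$

has norm at most $b$. For any $w\in\mathcal E$ and $\ell\in\mathcal L$, (A.2) then supplies an $x\in\mathcal B$ with $\ell(Y\tilde w)=\ell(Yx+e)\le\ell(Yw)$. By (A.9), $w$ is not undominated. The failure probabilities sum to at most $10/T$. ∎

### A.3 Proof of Corollary 1

If $R_s(w)<s^2/4$, then (3) holds with $\rho=s$, $M=s\sqrt J$ and $\delta=1/2$. Here $M^2=c_KJ^{1/3}L^{-4/3}\to\infty$, and $H\le M^2L^3$ for large $T$. Moreover,

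$$s^2M^4L^4=c_K^3,\qquad s^2M\sqrt{TL}\le c_K^{3/2}.$$

Thus (2) holds for small $c_K$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

**Lower bounds.** Use the basic design with $M=1$, $\delta=1/2$ and

$$s^2=\rho^2=c'\{(TL)^{-1/2}\wedge(HL)^{-1}\}.$$

Since $L^4\le\sqrt{TL}$, condition (2) holds for small $c'$. With probability at least $1-10/T$, every $w\in\mathcal W(\mathcal L)\cap\Delta_J$ has $\|w\|>s$ or $z'w<1/2$. In either case $R(w)>s^2/4$.

For the term $1/T$, take one factor with donor loadings $z_j$ and $\lambda_0=\pm a$, where $a=1/(4\sqrt T)$. Both models belong to $\mathcal P_r$, with $w^o_j=(1\pm az_j)/J$. Even if $f$ is observed, their Kullback–Leibler divergence is $2Ta^2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The event $R(\hat w)<a^2$ requires $z'\hat w>0$ in one model and $z'\hat w<0$ in the other. It cannot have probability at least $3/4$ in both. This gives the lower bound $1/(16T)$ for every estimator.

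**Upper bound for $H\le\sqrt{TL}$.** On $\Delta_J$ we have $y_0-Yw=\sum_jw_j(y_0-y_j)$. Apply Bernstein's inequality to the $J^2$ inner products of the vectors $y_0-y_j$. It gives, w.p.a.1,

$$\sup_{w\in\Delta_J}\big|T^{-1}\|y_0-Yw\|^2-1-R(w)\big|\le C\sqrt{L/T}.$$

SCM is a 0-balancing estimator, and therefore $R(\hat w)\le R(w^o)+C\sqrt{L/T}\le2/J+C\sqrt{L/T}$ is attainable.

**Upper bound for $H>\sqrt{TL}$.** Retain the first $T'=T\wedge\lfloor H/(rL)\rfloor$ periods, and let $y_0,u_0,Y,F,U$ refer to these periods. Note that $T'\to\infty$.

The $T'\times r$ matrices with orthonormal columns have a $T^{-1/2}$-net in spectral norm of size at most $(3\sqrt T)^{rT'}\le e^H$. Let the menu consist of the functions $\|V'(y_0-\cdot)\|^2$, with $V$ in this net. Select the $V$ nearest to the leading $r$ left singular vectors of $Y$. Put $\Pi=VV'$, $\zeta=11\sqrt J$, and

$$\hat w=\arg\min_{w\in\Delta_J}\ \|\Pi(y_0-Yw)\|^2+\zeta^2\|w\|^2.$$

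Uniformly over $\mathcal P_r$, w.p.a.1 we have $\|U\|\le3\sqrt J$, and the singular values of $F$ lie in $[\sqrt{T'}/2,2\sqrt{T'}]$. Then $\|Y\|\le4\sqrt{TJ}$. The $(r+1)$th singular value of $Y$ is at most $\|U\|$, so

$$\|(I-\Pi)Y\|\le\|U\|+2T^{-1/2}\|Y\|\le\zeta.$$

Since $y_0-Yw^o=u_0-Uw^o$, the objective at $w^o$ is at most $\chi^2$, where $\chi=\|\Pi u_0\|+2\zeta\|w^o\|$. The projection $\Pi$ is independent of $u_0$, so $\mathbb E\chi^2\le Cr$.

Put $h=\hat w-w^o$. Optimality gives $\zeta\|\hat w\|\le\chi$, $\zeta\|h\|\le2\chi$ and $\|\Pi Yh\|\le2\chi$. Hence

$$\|F\Lambda'h\|\le\|\Pi Yh\|+\|(I-\Pi)Yh\|+\|Uh\|\le6\chi,$$

and therefore

$$R(\hat w)\le144\chi^2/T'+\chi^2/\zeta^2\le C\chi^2/T'.\tag{A.11}$$

Markov's inequality and $1/T'\le1/T+2rL/H$ complete the proof. ∎

### A.5 Proof of Theorem 3

Put $\Gamma=Y'Y$, $\xi_j=y_j'y_0/\sqrt T$ and $\xi^*=\sqrt{2\log J}$. Let

$$m_0=\lceil L^2\rceil,\qquad m=\lceil T^{\epsilon/4}\rceil,\qquad\epsilon'=\epsilon/(40\kappa).$$

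Note that $s\le T^{-\epsilon}$. Call a set of donors *balanced* if it contains exactly $m$ donors of each sign.

**Step 1: Four events that hold w.p.a.1.**

(a) For all $k\le T^\epsilon$ and all $x,\tilde x$ with at most $k$ nonzero entries each,

$$|x'(\Gamma-TI)\tilde x|\le C\sqrt{TkL}\,\|x\|\|\tilde x\|.$$

Indeed, on any $2k$ columns the rows of $Y$ are i.i.d. Gaussian, with covariance within $2ks^2\le2/\sqrt T$ of the identity. Apply the Gaussian sample covariance bound and a union bound over supports. In particular, all entries of $\Gamma-TI$ are at most $C\sqrt{TL}$ in absolute value.

(b) More than $m_0$ donors have $\xi_j\le-(1-\epsilon')\xi^*$, and at most $T^{\epsilon/8}$ have $|\xi_j|\ge(1-2\epsilon')\xi^*$. Indeed, given $(y_0,f)$, the $\xi_j$ are independent normals with variance $1+o_p(1)$ and means $\pm sf'y_0/\sqrt T=o_p(1)$. The two counts have conditional means $J^{1-(1-\epsilon')^2+o_p(1)}$ and $J^{1-(1-2\epsilon')^2+o_p(1)}$. Apply Chebyshev's inequality to the first and Markov's to the second.

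(c) We have $\max_j|f'y_j|\le2sT+C\sqrt{TL}$, by a union bound.

(d) For every balanced $S$ and every unit vector $v$ in the span of $\{y_j:j\in S\}$, both halves of $h=U_{S^c}'v$ have $Z\le C\sqrt{mL}$. Here $Z$ is defined in dimension $J/2-m$. To see this, note that $U_{S^c}$ is independent of the span. Apply (A.4) on a $1/J$-net of its unit sphere, of size at most $(3J)^{2m}$, and take a union over at most $J^{2m}$ sets $S$. The bound extends from the net because $Z$ is 1-Lipschitz and $\|U\|\le3\sqrt J$ w.p.a.1.

Work on these events with $T$ large. Suppose that $w\in\Delta_J$ is undominated and $R(w)<s^2/4$. Then $\|w\|\le s$ and $z'w\ge1/2$.

**Step 2: Locate the binding constraints.** Put $e=(\Gamma-TI)w$ and

$$a_j(w):=y_j'(y_0-Yw)=\sqrt T\xi_j-Tw_j-e_j,\qquad a^*=\max_j|a_j(w)|.$$

Sort the entries of $w$ and split them into blocks of size $m_0$, as in Candès, Romberg, and Tao (2006). The block norms sum to at most $s+m_0^{-1/2}\le2m_0^{-1/2}$. By (a), any $m_0$ coordinates of $e$ have norm at most $C\sqrt{TL}$. Hence fewer than $m_0$ coordinates have $|e_j|>\sqrt T$. Together with (b), this gives

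$$a^*\ge\sqrt T\{(1-\epsilon')\xi^*-1\}.$$

Choose a balanced $S$ containing every $j$ with $|e_j|>\sqrt T$ or $|\xi_j|\ge(1-2\epsilon')\xi^*$. For $j\notin S$, we have $|\sqrt T\xi_j-e_j|\le a^*-\sqrt T$.

Let $\mathcal D=\{j\notin S:|a_j(w)|=a^*\}$. Every $j\in\mathcal D$ must have $a_j(w)=-a^*$ and $w_j\ge T^{-1/2}$. Consequently $|\mathcal D|\le Ts^2$.

**Step 3: Reduce to a linear score built from $S$.** No $\tilde w\prec w$ strictly decreases $\operatorname{sign}(a_j(w))\,a_j$ for every binding $j$. Otherwise, a small step from $w$ toward $\tilde w$ would reduce both the imbalance and the norm.

By the minimax theorem, there is therefore a vector $\alpha$, supported on the binding constraints, with $\|\alpha\|_1=1$, $\alpha_ja_j(w)\ge0$, and

$$\alpha'\Gamma(\tilde w-w)\le0\quad\text{for all }\tilde w\prec w.\tag{A.12}$$

Since $J\ge T$, some $i\notin S$ has $w_i<T^{-1/2}$, and then $\alpha_i=0$. For $j\in\mathcal D$, exchanging $w_i$ and $w_j$ in (A.12) gives $(\Gamma\alpha)_j\ge(\Gamma\alpha)_i$. By (a), $T\alpha_j\ge-C\sqrt{TL}$. Since $\alpha_j\le0$, we obtain $|\alpha_j|\le C\sqrt{L/T}$, and so $\|\alpha_{\mathcal D}\|_1\le C\sqrt L\,T^{-\epsilon}$.

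For every $\tilde w\prec w$, it follows that

$$|\alpha_{\mathcal D}'\Gamma\tilde w|\le T\|\alpha_{\mathcal D}\|s+C\sqrt{TL}\,\|\alpha_{\mathcal D}\|_1\le CLT^{1/2-\epsilon}.$$

Also $\|\alpha_S\|_1\ge1/2$, so (a) gives $\|Y\alpha_S\|^2\ge T/(16m)$. Put $v=Y\alpha_S/\|Y\alpha_S\|$. By (A.12) and (c),

$$v'Y(\tilde w-w)\le CL\sqrt m\,T^{-\epsilon}\quad(\tilde w\prec w),\qquad|sf'v|\le CL\sqrt m\,T^{-\epsilon}.\tag{A.13}$$

**Step 4: Improve the score.** Let $x$ be the restriction of $w$ to $S^c$, and put $h=U_{S^c}'v$. The tilt of $x$ is at least $1/2-s\sqrt{2m}\ge1/4$.

Define a permutation $\tilde w$ of $w$ that leaves $S$ unchanged. It assigns $x_{(1)},x_{(3)},\dots$ to one half of $S^c$ and $x_{(2)},x_{(4)},\dots$ to the other, each in the order of $h$. By (A.5), Lemmas A.2(ii) and A.3, and event (d),

$$v'Y(\tilde w-w)\ge\frac{1/16-2s}{40\sqrt L}-CL\sqrt m\,s-2|sf'v|\ge\frac c{\sqrt L}.$$

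This contradicts (A.13), because $L\sqrt m\,T^{-\epsilon}=T^{-7\epsilon/8+o(1)}$. ∎

### A.6 Proof of Corollary 2

Simplex weights computed from pre-treatment data are independent of the post-treatment shocks. Therefore

$$\hat\tau-\tau_0=s\nu(1-z'\hat w)+O_p(T_1^{-1/2}).$$

For (ii), (A.11) with $T'=T$ gives $s|1-z'\hat w|=O_p(T^{-1/2})$.

For (i), fix $\delta\in(0,1]$. Condition (2) holds for large $T$ with $M=1$ and $\rho$ a small multiple of $L^{-2}$. Theorem 1 gives $\mathbb P(|z'\hat w|\ge\delta)\to0$.

It remains to verify the norm condition for $\ell(x)=\|\Pi(y_0-x)\|^2$, where $\Pi$ is the identity or the demeaning projection. Let $w\in\Delta_J$ be undominated, and let $w_i$ be its largest entry. Some donor $j$ of the same sign has $w_j\le2/J$.

If $w_i>w_j$, a small transfer of weight from $i$ to $j$ produces a vector $\prec w$ with smaller norm. Such a transfer cannot improve the fit. By Bernstein's inequality, w.p.a.1 and uniformly in the indices and in $w$,

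$$0\le\sum_lw_l(u_i-u_j)'\Pi(y_0-y_l)\le-(T-1)(w_i-w_j)+C\sqrt{TL}.$$

In every case, $\|w\|^2\le w_i\le2/J+C\sqrt{L/T}=o(L^{-4})$. ∎
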